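# Constrained Stochastic Optimization: How Many Extra Samples Does the Instance-Dependent Benchmark Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex stochastic optimization with a convex constraint or penalty. A natural instance-dependent benchmark is $r(n)$, the mean squared distance that the solution moves when the objective is tilted by the gradient noise of $n$ samples. Khamaru (2024) asked for an algorithm whose risk with $N$ samples is of order $r(N)$. He obtained the leading term $7\,r(N/\log N)$, which can exceed $r(N)$ by a power of $N$.

We show that a recursively cross-fitted proximal gradient method has leading term
$$\Big(1+O\big(\kappa^2/k+\kappa/\sqrt{N-k}\big)\Big)\,r(N-k)$$
whenever $k$ and $N-k$ exceed a constant multiple of the squared condition number $\kappa^2$. The only other term is the initial error, damped by $e^{-\Omega(k/\kappa^2)}$. The result is dimension-free and requires only mean-square Lipschitz gradients. Under this condition, we prove that the dependence on $\kappa^2/k$ is optimal. We also prove that, under the original assumptions, no estimator attains $r(N)$ up to powers of $\log N$.

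## 1 Introduction

Given iid samples $z_1,\dots,z_N\sim\mathbb P_0$, we wish to estimate
$$x^\star=\arg\min_{x\in\mathbb R^d}\{f(x)+R(x)\},\qquad f(x)=\mathbb E_{z\sim\mathbb P_0}f(x,z).\tag{1}$$
The population loss $f$ is $\mu$-strongly convex and $L$-smooth, and we write $\kappa=L/\mu$. The known convex function $R$ may be the indicator of a constraint set $\mathcal X$.

### 1.1 M-estimators and stochastic approximation

For regular constraints, the large-sample theory is complete. The limit law of the constrained M-estimator is classical [14]. Duchi and Ruan [3] identified it with the Hájek–Le Cam local minimax bound. Davis, Drusvyatskiy and Jiang [2] showed that averaged projected stochastic gradient descent has the same limit.

### 1.2 Non-asymptotic bounds

For unconstrained problems, streaming SVRG [4], ROOT-SGD [12] and the method of Jiang and Pananjady [7] have finite-sample instance-dependent guarantees. These results require a regular Hessian and do not cover a general $R$. Yang and Yuan [17] study local minimax regret over convex sets, with a linear objective.

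The closest work is that of Khamaru [10], who introduced the benchmark $r(n)$ recalled in Section 2. He assumes that every sample gradient is $L$-Lipschitz and that $N/\log N\ge1920\kappa^2$. His variance-reduced proximal gradient method (VRPG), started at $\bar x_1$, then satisfies
$$\mathbb E\|\hat x_N-x^\star\|^2\le 7\,r\Big(\frac N{\log N}\Big)+\frac{\|\bar x_1-x^\star\|^2}{N^2}.\tag{2}$$
He leaves open whether the logarithms can be removed.

### 1.3 Contribution and organization

Section 2 explains why the sample size inside the benchmark matters, and Section 3 lists the assumptions. Section 4 contains three results.

- Theorem 1 and Corollary 1 replace $N/\log N$ in (2) by $N-k$, and the factor $7$ by a factor close to one, under a weaker assumption. The number $k$ need not grow with $N$. Taking $k=O(\kappa^2\log N)$ retains the $N^{-2}$ decay of the initial error.
- Theorem 2 gives a polynomial-time version with $k=O(\kappa^{2+\alpha}\log N)$, for any fixed $\alpha\in(0,1]$, under the assumptions of [10].
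- Theorem 3 gives lower bounds for all estimators. It shows that the dependence on $\kappa^2/k$ is sharp, and that the goal posed in [10], which is the case $k=0$, cannot be met.

The proofs are in Sections 5–7.

## 2 An instance-dependent benchmark

### 2.1 Perturbed problems

Let $\xi_i(x)=\nabla f(x,z_i)-\nabla f(x)$ be the gradient noise, and define
$$S(v)=\arg\min_x\{f(x)+\langle v,x\rangle+R(x)\}.$$
Strong convexity makes $S$ a $(1/\mu)$-Lipschitz map. For a set $I$ of $n$ indices, put
$$x_I^\star=S\Big(\frac1n\sum_{i\in I}\xi_i(x^\star)\Big),\qquad r(n)=\mathbb E\|x_I^\star-x^\star\|^2,\qquad \delta^2(n)=n\,r(n).$$
We write $x_n^\star$ when $I=\{1,\dots,n\}$. This point is an oracle, since it depends on $f$ and $x^\star$. In regular problems, $\sqrt n(x_n^\star-x^\star)$ converges to the optimal Gaussian law [3, 10]. The goal posed in [10] is an algorithm satisfying
$$\mathbb E\|\hat x_N-x^\star\|^2\lesssim r(N)\tag{3}$$
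up to universal constants and logarithmic factors.

### 2.2 The role of the sample size

Constraints can make $r(n)$ decay much faster than $1/n$. Take $\mathcal X=[0,\infty)$, $f(x,z)=(x-z)^2/2$ and $z\sim\mathcal N(-\sqrt{\log N/N},1)$. With $Z$ standard normal,
$$\delta^2(n)=\mathbb E\Big(Z-\sqrt{(n/N)\log N}\Big)_+^2 .$$
Hence $r(N/\log N)\asymp N^{-1}\log N$ and $r(N/2)=N^{-5/4+o(1)}$, while $r(N)=N^{-3/2+o(1)}$. So (2) misses (3) by a power of $N$, and so would a bound in terms of any fixed fraction of the sample. This leads to a question about deficiency, in the spirit of Hodges and Lehmann [5].

> How many additional samples $k$ allow an estimator using $n+k$ samples to match $r(n)$ on every instance?

## 3 Problem setup

We take $f(\cdot,z)$ to be continuously differentiable, with $\mathbb E\nabla f(x,z)=\nabla f(x)$.

### Assumptions

- **A1.** $f$ is $\mu$-strongly convex and $L$-smooth.
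- **A2.** $R$ is known, proper, convex and lower semicontinuous.
- **A3.** $\|\nabla f(x,z)-\nabla f(y,z)\|\le L\|x-y\|$ for all $x,y,z$.

These are the assumptions of [10]. Our main theorem replaces A3 by a weaker condition, of the type used in [7, 12].

- **A3′.** $\mathbb E\|\nabla f(x,z)-\nabla f(y,z)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

The sample losses need not be convex. Throughout, $k=N-n$ and $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. We write $\operatorname{prox}_{\lambda R}(x)=\arg\min_y\{\frac12\|y-x\|^2+\lambda R(y)\}$.

## 4 Main results

### 4.1 Cross-fitted variance-reduced proximal gradient

An epoch of VRPG, like one of SVRG [8, 16], averages a batch of gradients at an anchor point and then takes recentered proximal steps. To keep the anchor independent of the batch, VRPG gives different epochs disjoint batches. This is why $N/\log N$ appears in (2).

We instead cut the batch into small folds and evaluate each fold at its own anchor, computed without that fold. This is the cross-fitting device of semiparametric statistics [1, 13]. We apply it recursively, so that every epoch has a batch of $n$ samples.

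**Algorithm 1 (cross-fitted VRPG).** The inputs are a batch size $n$, block sizes $b_1,\dots,b_M$, and a pilot rule $\mathrm{CF}_0$ that maps $n$ samples to a point. The pilot may simply return $\bar x_1$. Set $n_0=n$ and $n_m=n_{m-1}+2b_m$, and require $n_M\le N$.

For $m\ge1$ and a list $A$ of $n_m$ distinct indices, compute $\mathrm{CF}_m(A)$ as follows.

1. Let $I(A)$ be the first $n$ entries of $A$, and let $H$ be its last $b_m$ entries. Cut $I(A)$ into $q_m=\lceil n/b_m\rceil$ consecutive folds $F_a$ of size at most $b_m$. Put $w_a=|F_a|/n$.
2. For each $a$, let $A_a$ be the first $n_{m-1}$ entries of $A\setminus(F_a\cup H)$. Compute the anchor $y_a=\mathrm{CF}_{m-1}(A_a)$.
3. Define
$$\widetilde\nabla f(x,z)=\nabla f(x,z)-\sum_aw_a\nabla f(y_a,z)+\frac1n\sum_a\sum_{i\in F_a}\nabla f(y_a,z_i).$$
4. Write $H=(i_0,\dots,i_{b_m-1})$ and start from $u_0=\sum_aw_ay_a$. Return $u_{b_m}$, where
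$$u_{s+1}=\operatorname{prox}_{\lambda_sR}\big(u_s-\lambda_s\widetilde\nabla f(u_s,z_{i_s})\big),\qquad\lambda_s=\frac1{\mu(s+4\kappa^2)}.$$

The final estimate averages a forward run and a backward run:
$$\hat x_N=\tfrac12\mathrm{CF}_M(1,2,\dots,n_M)+\tfrac12\mathrm{CF}_M(N,N-1,\dots,N-n_M+1).$$

### 4.2 Instance-dependent guarantees

Let $D_0=\|\mathrm{CF}_0-x^\star\|_{\rm rms}$. For the constant pilot, $D_0=\|\bar x_1-x^\star\|$.

**Theorem 1.** *Assume A1, A2 and A3′, and let $n,b_1,\dots,b_M\ge288\kappa^2$. Set*
$$\tau=\prod_{m=1}^M4\kappa\sqrt{\frac1{b_m}+\frac1n}\ \le\ 3^{-M}.$$
*Then Algorithm 1 satisfies*
$$\|\hat x_N-x^\star\|_{\rm rms}\le\Big(1+\frac{36\kappa^2}{b_M}+\frac{4\kappa}{\sqrt n}+\tau\Big)\sqrt{r(n)}+\tau D_0 .$$

**Corollary 1.** *Assume A1, A2 and A3′. If $N=n+k$ with $n\ge288\kappa^2$ and $k\ge1200\kappa^2$, then Algorithm 1 can be tuned so that*
$$\|\hat x_N-x^\star\|_{\rm rms}\le\Big(1+\frac{600\kappa^2}{k}+\frac{4\kappa}{\sqrt n}\Big)\sqrt{r(N-k)}+e^{-k/(1100\kappa^2)}D_0 .\tag{4}$$

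*Proof.* Let $b=\lceil288\kappa^2\rceil\le289\kappa^2$ and $M=\lfloor k/(4b)\rfloor+1$. Take $b_1=\dots=b_{M-1}=b$ and $b_M=\lfloor k/4\rfloor\ge0.24k$. Then $n_M\le N$ and $36\kappa^2/b_M\le150\kappa^2/k$. Moreover, $\tau\le3^{-M}\le e^{-k/(1100\kappa^2)}\le405\kappa^2/k$. ∎

**Comparison with VRPG.** Suppose that $N/\log N\ge1920\kappa^2$, and take $n=\lceil N/\log N\rceil$. Then $k\ge1700\kappa^2\log N$, and (4) gives
$$\mathbb E\|\hat x_N-x^\star\|^2\le3\,r(n)+2D_0^2/N^3 .$$
This already implies (2). The main gain comes from taking $k$ small. In the example of Section 2.2, the choice $k=\lceil1100\log N\rceil$ gives risk at most $(1+o(1))\,r(N)=N^{-3/2+o(1)}$, against order $N^{-1}\log N$ from (2).

**The leading constant.** For $k=\lceil\kappa\sqrt N\rceil$ and $N/\kappa^2$ large, the square of the leading term in (4) is
$$\big(1+O(\kappa/\sqrt N)\big)\,\delta^2(n)/N.\tag{5}$$
If $\delta^2(n)$ converges to the Hájek–Le Cam value, then $\limsup_N N\,\mathbb E\|\hat x_N-x^\star\|^2$ is at most that value.

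**Computation.** Apart from its recursive calls, $\mathrm{CF}_m$ uses $n+b_m(q_m+1)\le2N$ gradients. With the constant pilot, the total is at most $4NMq_2\cdots q_M$.

For example, take $M=3$, $b_m=\lfloor\varepsilon N/6\rfloor\ge288\kappa^2$ and $n=N-6b_1$, with $\varepsilon\le1/2$. This gives $n\ge(1-\varepsilon)N$ and $\tau=O((\kappa^2/(\varepsilon N))^{3/2})$ with $O(N/\varepsilon^2)$ gradients. At the other extreme, Corollary 1 with $k\asymp\kappa^2\log N$ uses $N^{O(\log N)}$ gradients.

### 4.3 A polynomial-time variant

Under A3, subsampling can replace the folds. In step 1, use the single fold $F_1=I(A)$. In step 2, draw $b_m$ independent, uniformly random lists of $n_{m-1}$ distinct entries of $A\setminus H$. Run epoch $m-1$ on each list with independent internal randomness, and take the average output as the anchor. We call this the *bagged variant*.

**Theorem 2.** *Assume A1–A3 and fix $\alpha\in(0,1]$. Suppose that*
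$$k=4\lceil(48\kappa)^{2+\alpha}\rceil\lceil\log N\rceil\le N/2,\qquad N\ge2 .$$
*The bagged variant can be tuned to use $O(N^{2+6/\alpha}\log N)$ gradient and proximal evaluations and to satisfy*
$$\|\hat x_N-x^\star\|_{\rm rms}\le\Big(1+\frac{1400\kappa^2}k+\frac{2\kappa}{\sqrt n}\Big)\sqrt{r(N-k)}+\frac{\|\bar x_1-x^\star\|}N .$$

### 4.4 Lower bounds

**Theorem 3.** *Let $\kappa\ge4$, $1\le n\le N$ and $k=N-n$. For each part below there are a loss, a penalty, a point $\bar x_1$ and a finite family of distributions satisfying A1 and A2, with $\mu=1$, $L=\kappa$ and $r(n)>0$. Every estimator based on $N$ samples, randomized or not, obeys the stated inequality under some member of the family.*

*(a) With A3′ in force and $\omega=(\kappa-1)^2/(256(k+1))$,*
$$\|\hat x_N-x^\star\|_{\rm rms}\ge\sqrt{1+\omega}\,\sqrt{r(n)}+\frac{\min\{1,\omega\}}8\|\bar x_1-x^\star\|.$$

*(b) With A3 in force and every sample loss a $1$-strongly convex quadratic,*
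$$\|\hat x_N-x^\star\|_{\rm rms}\ge\frac{\kappa-1}{32(k+1)}\sqrt{r(n)}+\frac18\|\bar x_1-x^\star\|.$$

*(c) With A3 in force, $d=1$, $\varepsilon=\min\{1,\kappa^2/(k+1),\kappa/\sqrt n\}$ and a universal constant $c>0$,*
$$\|\hat x_N-x^\star\|_{\rm rms}\ge(1+c\varepsilon)\sqrt{r(n)}+c\varepsilon\|\bar x_1-x^\star\|.$$

**Sharpness of Corollary 1.** By part (a), matching $r(n)$ within a constant factor, with a small multiple of the initial error, requires $k\gtrsim\kappa^2$ for large $\kappa$. By (4), this many extra samples suffice.

Once $k/\kappa^2$ exceeds a universal constant, the coefficient of $D_0$ in (4) is smaller than its counterpart in part (a). Also, $2\kappa/\sqrt n\le k/n+\kappa^2/k$. Hence, under A3′, the best multiplier of $\delta^2(n)/N$ in the squared leading term is
$$1+\Theta\Big(\frac kn+\frac{\kappa^2}k\Big).$$

Under A3, part (c) shows that no choice of $n$ improves the order $\kappa/\sqrt N$ in (5), provided the initial error has coefficient at most $c/N$. Indeed, $k/n+\varepsilon\ge\kappa/(2\sqrt N)$ whenever $N\ge\kappa^2$.

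**The goal (3) is unattainable.** Take $k=0$ and $\kappa^2=N/(1920\log N)$ in part (b). All the hypotheses behind (2) hold, yet the risk is at least
$$\Omega(N/\log N)\,r(N)+\|\bar x_1-x^\star\|^2/64 .$$
The dimension in this example is exponential in $N$, so it does not exclude bounds with dimension-dependent factors.

## 5 Proof of Theorem 1

We may assume that $r=r(n)$ and $D_0$ are finite. We follow the three-step outline of [10], but track the distance from the output to the oracle of its own batch:
$$e_m=\|\mathrm{CF}_m(A)-x^\star_{I(A)}\|_{\rm rms}.$$
The samples are iid, so $e_m$ does not depend on $A$. Put $\theta_m=\kappa\sqrt{1/b_m+1/n}$, and note that $\theta_m\le1/12$.

### 5.1 Within epoch analysis

Fix a call $\mathrm{CF}_m(A)$, and set
$$v=\frac1n\sum_a\sum_{i\in F_a}\xi_i(y_a),\qquad\tilde x=S(v).$$

**Lemma 1.** $\|u_{b_m}-\tilde x\|_{\rm rms}\le2\theta_m\max_a\|y_a-\tilde x\|_{\rm rms}$.

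*Proof.* Condition on everything except the samples in $H$. This fixes the anchors, $\tilde x$, and $\Lambda^2=\sum_aw_a\|y_a-\tilde x\|^2$.

We have $\tilde x=\operatorname{prox}_{\lambda_sR}(\tilde x-\lambda_s(\nabla f(\tilde x)+v))$. The proximal map is nonexpansive, so $\|u_{s+1}-\tilde x\|\le\|u_s-\tilde x-\lambda_sW_s\|$, where
$$W_s=\big[\nabla f(u_s,z_{i_s})-\nabla f(\tilde x,z_{i_s})\big]+\sum_aw_a\big[\xi_{i_s}(\tilde x)-\xi_{i_s}(y_a)\big].$$
Given the past, $W_s$ has mean $\nabla f(u_s)-\nabla f(\tilde x)$. By A3′, its second moment is at most $2L^2\|u_s-\tilde x\|^2+2L^2\Lambda^2$.

Put $t_s=s+4\kappa^2$ and $p_s=\mathbb E\|u_s-\tilde x\|^2$. Strong convexity gives
$$p_{s+1}\le\Big(1-\frac2{t_s}\Big)p_s+\frac{2\kappa^2}{t_s^2}(p_s+\Lambda^2).$$
We claim that $p_s\le4\kappa^2\Lambda^2/t_s$. For $s=0$ this is Jensen's inequality. If it holds at $s$, then $p_s\le\Lambda^2$, and
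$$p_{s+1}\le4\kappa^2\Lambda^2\,\frac{t_s-1}{t_s^2}\le\frac{4\kappa^2\Lambda^2}{t_s+1}.$$
Take $s=b_m$ and remove the conditioning. ∎

### 5.2 Stability of the perturbed solutions

We first compare oracles built from overlapping batches, using the covariance calculation for U-statistics [6]. For $J\subseteq I$ with $|I\setminus J|=s$, let
$$\gamma(s)=\mathbb E\big\|x_I^\star-\mathbb E[x_I^\star\mid z_J]\big\|^2 .$$
By symmetry, this depends only on $s$. It is nondecreasing in $s$ and at most $r$.

Given $z_{I\cap I'}$, the oracles $x_I^\star$ and $x_{I'}^\star$ are independent and have the same mean. Therefore
$$\mathbb E\langle x_I^\star-x^\star,x_{I'}^\star-x^\star\rangle=r-\gamma(|I\setminus I'|).\tag{6}$$
Define $G=\gamma(\min\{k,n\})$. Any two $n$-subsets of $\{1,\dots,N\}$ satisfy $|I\setminus I'|\le\min\{k,n\}$, so
$$\|x_I^\star-x_{I'}^\star\|_{\rm rms}\le\sqrt{2G}.\tag{7}$$

Next, let $F_1,\dots,F_q$ be any partition of a batch. Let $\mathbb E_a$ integrate out the samples in $F_a$, and set
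$$\Xi_a(x)=\sum_{i\in F_a}[\xi_i(x)-\xi_i(x^\star)].$$
Suppose that $Y$ and $Y'$ do not depend on $z_{F_a}$. Conditional independence of the summands and A3′ give
$$\mathbb E_a\Xi_a(Y)=0,\qquad\|\Xi_a(Y)-\Xi_a(Y')\|_{\rm rms}\le L\sqrt{|F_a|}\,\|Y-Y'\|_{\rm rms}.\tag{8}$$

**Lemma 2.** *For each $a$, let $Y_a$ be a function of the samples outside $F_a$. Suppose that $\|Y_a-x^\star\|_{\rm rms}\le D$, and that $\|Y_a-\mathbb E_cY_a\|_{\rm rms}\le\beta$ for all $c\ne a$. Then*
$$\Big\|\frac1n\sum_a\Xi_a(Y_a)\Big\|_{\rm rms}\le\frac{LD}{\sqrt n}+L\beta\sqrt{\frac qn}.$$

The proof is in Appendix A.1.

Return to the call $\mathrm{CF}_m(A)$, and put $h_m=\|\tilde x-x^\star_{I(A)}\|_{\rm rms}$. The Lipschitz property of $S$ gives
$$h_m\le\frac1\mu\Big\|\frac1n\sum_a\Xi_a(y_a)\Big\|_{\rm rms}.\tag{9}$$
Neither $y_a$ nor $Y_a=x^\star_{I(A_a)}$ depends on $z_{F_a}$. By (8), replacing each $y_a$ by $Y_a$ changes the right side of (9) by at most
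$$\frac\kappa n\sum_a\sqrt{|F_a|}\,e_{m-1}\le\kappa\sqrt{q_m/n}\,e_{m-1}\le\theta_me_{m-1}.$$
Moreover, $\|Y_a-x^\star\|_{\rm rms}^2=r$ and $\|Y_a-\mathbb E_cY_a\|^2_{\rm rms}=\gamma(|F_c\cap I(A_a)|)\le G$. Lemma 2 now yields
$$h_m\le\theta_m\big(e_{m-1}+\sqrt G\big)+\kappa\sqrt{r/n}.\tag{10}$$

### 5.3 Between epoch progress

By (7), $\|y_a-\tilde x\|_{\rm rms}\le e_{m-1}+\sqrt{2G}+h_m$. Lemma 1 then gives
$$e_m\le(1+2\theta_m)h_m+2\theta_m\big(e_{m-1}+\sqrt{2G}\big).\tag{11}$$
Insert (10), and use $1+2\theta_m\le7/6$ and $7/6+2\sqrt2<4$. With $\rho_m=4\theta_m\le1/3$, we obtain
$$e_m\le\rho_m\big(e_{m-1}+\sqrt G\big)+\tfrac76\kappa\sqrt{r/n}.\tag{12}$$
Since $e_0\le D_0+\sqrt r$ and $\tau=\prod_m\rho_m$, iterating gives
$$e_M\le\tau(D_0+\sqrt r)+\tfrac32\rho_M\sqrt G+\tfrac74\kappa\sqrt{r/n}.$$

The final averaging offsets the term in $\sqrt G$. The two runs have batches $I=\{1,\dots,n\}$ and $I'=\{k+1,\dots,N\}$, for which $|I\setminus I'|=\min\{k,n\}$. By (6), the average of their oracles has mean squared error exactly $r-G/2$. Thus
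$$\|\hat x_N-x^\star\|_{\rm rms}\le\sqrt{r-G/2}+e_M .$$
By Cauchy–Schwarz,
$$\sqrt{r-G/2}+\tfrac32\rho_M\sqrt G\le\sqrt{1+\tfrac92\rho_M^2}\,\sqrt r\le\big(1+\tfrac94\rho_M^2\big)\sqrt r .$$
Consequently,
$$\|\hat x_N-x^\star\|_{\rm rms}\le\Big(1+\frac94\rho_M^2+\frac{7\kappa}{4\sqrt n}+\tau\Big)\sqrt r+\tau D_0.\tag{13}$$
Finally, $\frac94\rho_M^2=36\kappa^2/b_M+36\kappa^2/n$, and $36\kappa^2/n\le\frac94\kappa/\sqrt n$ because $n\ge288\kappa^2$. ∎

## 6 Proof of Theorem 2

Use the constant pilot, and set $b=\lceil(48\kappa)^{2+\alpha}\rceil$. Let $M-1$ be the least integer with $(\frac13b^{-\alpha/6})^{M-1}\le1/N$. Then $M-1\le\lceil\log N\rceil$ and $b^{M-2}\le N^{6/\alpha}$.

Take $b_1=\dots=b_{M-1}=b$ and $b_M=k/4$, so that $n_M\le N$. Each epoch $m\ge1$ is called at most $2b^{M-2}b_M\le N^{1+6/\alpha}$ times. Each call makes $O(N)$ evaluations of its own, which proves the cost bound.

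Since $n\ge b$, we have $\theta_m\le\kappa\sqrt{2/b}\le1/33$. Redefine
$$\rho_m=11\theta_m\le16\kappa/\sqrt b\le\tfrac13b^{-\alpha/6},$$
so that $\tau=\prod_m\rho_m\le1/N$.

The derivations of (9) and (11) remain valid for the bagged variant. Only (10) needs a replacement. We use a variance form of the bagging stability theorem of Soloff, Barber and Willett [15], proved in Appendix A.2. Here $\mathbb E_i$ integrates out $z_i$.

**Lemma 3.** *Let $C$ be a set of indices and $1\le b<|C|$. Let $y$ be the square-integrable output of a possibly randomized rule applied to a uniformly random list of $|C|-b$ distinct samples from $C$. Then $Y=\mathbb E[y\mid z_1,\dots,z_N]$ satisfies*
$$\|Y-\mathbb E_iY\|_{\rm rms}\le\|y-Y\|_{\rm rms}/\sqrt b\qquad\text{for all }i\in C.$$

Let $y$ be one of the $b_m$ recursive outputs, and let $\bar y$ be their average. Define $Y$ as in Lemma 3, and put $\nu=\|y-Y\|_{\rm rms}$. Conditional expectation is an orthogonal projection. Conditioning on the random list and using (7) therefore gives
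$$\nu\le\|y-x^\star_{I(A)}\|_{\rm rms}\le e_{m-1}+\sqrt{2G},\qquad\|Y-x^\star\|_{\rm rms}\le e_{m-1}+\sqrt r .$$

Given the data, the recursive outputs are iid, so $\|\bar y-Y\|_{\rm rms}=\nu/\sqrt{b_m}$. By Lemma 3, $Y_i=\mathbb E_iY$ then satisfies $\|\bar y-Y_i\|_{\rm rms}\le2\nu/\sqrt{b_m}$.

Under A3, every $\xi_i$ is $2L$-Lipschitz. Replacing $\xi_i(\bar y)$ by $\xi_i(Y_i)$ for all $i\in I(A)$ thus changes the right side of (9) by at most $4\kappa\nu/\sqrt{b_m}$.

Now apply Lemma 2 with singleton folds. We may take $D=e_{m-1}+\sqrt r$ and $\beta=\nu/\sqrt{b_m}$, because $Y_i-\mathbb E_jY_i=\mathbb E_i(Y-\mathbb E_jY)$. This gives
$$h_m\le\frac{5\kappa\nu}{\sqrt{b_m}}+\frac{\kappa(e_{m-1}+\sqrt r)}{\sqrt n}\le\theta_m\big(6e_{m-1}+5\sqrt{2G}\big)+\kappa\sqrt{r/n}.$$
Since $\theta_m\le1/33$, substitution in (11) gives (12) with $\rho_m=11\theta_m$. Hence (13) holds. To finish, note that $n\ge k$ gives $\frac94\rho_M^2\le1400\kappa^2/k$, and that $\tau\le1/N\le\kappa/(4\sqrt n)$. ∎

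## 7 Proof of Theorem 3

In each family below, $r=r(n)$ is the same for all members. Put the uniform prior on the family, and let $V_t$ be the Bayes risk for estimating $x^\star$ from $t$ samples. It suffices to bound $\sqrt{V_N}$ from below. In both constructions, the oracle beats the posterior mean because the population curvature pulls it toward $x^\star$.

### 7.1 Proof of parts (a) and (b)

Fix $a\ge0$ and $u\in(0,1/4]$, and set
$$p=\frac u{k+1},\qquad h=pa,\qquad d=1+\lceil(1-p)^{-n}\rceil,\qquad\Delta=\max\{n,1/p\}.$$
Let $R$ be the indicator of the probability simplex in $\mathbb R^d$, and let $\bar x_1$ be its barycenter. For $z\in\{0,1\}^d$, define
$$f(x,z)=\frac12\|x\|^2+\sum_{\ell=1}^dz^{(\ell)}\Big(\frac a2x_\ell^2+\Delta x_\ell\Big).$$
Under $\mathbb P_j$, for $j=1,\dots,d$, we set $z^{(j)}=0$ and let the other coordinates be independent Bernoulli$(p)$. The population Hessian has eigenvalues $1$ and $1+h$. Since $p\Delta\ge1$, the solution $x^\star$ is the $j$th vertex. In particular, $\|\bar x_1-x^\star\|\le1$.

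**The Bayes risk.** Let $T_t$ count the coordinates $\ell\ne j$ that vanish in all of the first $t$ samples. The posterior is uniform on the $1+T_t$ vertices whose coordinates have always vanished. Hence $V_t=\mathbb E[T_t/(1+T_t)]$.

Since $T_N\le T_n$ and $\mathbb E[T_N\mid T_n]=(1-p)^kT_n$,
$$V_N\ge(1-p)^kV_n\ge(1-u)V_n.\tag{14}$$
The variable $T=T_n$ is binomial with mean $\lambda\in[1,2]$, so $\mathbb E[T(1+T)]\le\lambda(2+\lambda)$. Cauchy–Schwarz gives $\lambda^2\le V_n\,\mathbb E[T(1+T)]$. Therefore
$$V_n\ge\frac\lambda{2+\lambda}\ge\frac13,\qquad\frac{\mathbb E[T(1+T)]}{V_n}\le(2+\lambda)^2\le16.\tag{15}$$

**The benchmark.** Let $\bar z$ be the mean of the first $n$ samples. The tilted objective is
$$\frac12x_j^2+\sum_{\ell\ne j}\Big(\frac{1+h}2x_\ell^2+\Delta\bar z^{(\ell)}x_\ell\Big).$$
Consider the point with mass $(1+h)/(1+h+T)$ on $j$, and mass $1/(1+h+T)$ on each of the $T$ coordinates counted by $T_n$. On its support, all partial derivatives equal $(1+h)/(1+h+T)\le1$. Elsewhere they are at least $\Delta/n\ge1$. This point is therefore $x_n^\star$, and
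$$r=\mathbb E\frac{T(1+T)}{(1+h+T)^2}=\mathbb E\Big[\frac T{1+T}\,\psi\big((1+T)^2\big)\Big],\qquad\psi(w)=\frac w{(\sqrt w+h)^2}.$$
Since $\psi'(w)=h/(\sqrt w+h)^3$, the function $\psi$ is nondecreasing and concave. Apply Jensen's inequality under the weight $T/((1+T)V_n)$, and use (15):
$$r\le V_n\,\psi(16)=V_n/(1+h/4)^2 .$$
Together with (14) and (15), this gives
$$\sqrt{V_N}\ge(1-2u)\sqrt{V_n}+u\sqrt{V_n}\ge(1-2u)\Big(1+\frac h4\Big)\sqrt r+\frac u2.\tag{16}$$

**Part (a).** Take $u=\min\{1,\omega\}/4$ and $a=(\kappa-1)/\sqrt p$. The sample Hessian is diagonal, and $\mathbb E(1+az^{(\ell)})^2\le(1+a\sqrt p)^2=\kappa^2$. So A3′ holds.

Here $h=16\sqrt{\omega u}$. If $\omega\le1$, the coefficient of $\sqrt r$ in (16) is $(1-\omega/2)(1+2\omega)\ge1+\omega/2$. If $\omega>1$, it is $\frac12+\sqrt\omega$. Both are at least $\sqrt{1+\omega}$.

**Part (b).** Take $u=1/4$ and $a=\kappa-1$. Every sample Hessian has eigenvalues in $\{1,\kappa\}$, so A3 holds. The coefficient of $\sqrt r$ in (16) is at least $h/8=(\kappa-1)/(32(k+1))$. ∎

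### 7.2 Proof of part (c)

Let $c_0\le1/5$ be a universal constant, fixed below. Put $\eta=c_0\varepsilon/\kappa$ and $\beta=\operatorname{artanh}\eta\le2\eta$. Then
$$\kappa\eta\le c_0,\qquad n\eta^2\le c_0^2,\qquad k\eta\le c_0\kappa .$$
Under $\mathbb P_\sigma$, for $\sigma=\pm1$, a sample is a pair $z=(o,s)$ of independent variables. The variable $o$ equals $\sigma$ with probability $\eta^2$ and is $0$ otherwise. The sign $s\in\{\pm1\}$ has mean $\eta\sigma$. Define the loss by $f(0,z)=0$ and
$$\partial_xf(x,z)=2x-\frac\kappa2s(1-|x|)-2n\beta s-\Delta o .$$
Assumptions A1 and A3 hold, because $2+\kappa/2\le\kappa$ and $2-\kappa\eta/2\ge1$.

Let $R=+\infty$ outside $[-1,1]$. Inside, let $R'(x)=2\operatorname{artanh}x-2x$ for $|x|\le\tanh(n\beta+1)$, and extend $R'$ continuously by constants. Then $R'$ is bounded and nondecreasing. For $\Delta$ large enough, $x^\star=\sigma$, and $x_n^\star=\sigma$ whenever one of $o_1,\dots,o_n$ is nonzero. On that event, the posterior mean is also exact. Take $\bar x_1=0$.

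**The benchmark.** Suppose that $o_1=\dots=o_n=0$, and put $U=\sigma\beta\sum_{i\le n}s_i$. The posterior mean has squared error $(1-\tanh U)^2$. The oracle has squared error $(1-w)^2$, where $w=\sigma x_n^\star$ solves
$$\operatorname{artanh}w=U+\frac{\kappa\eta}4(1-|w|).$$
Indeed, this equation has a root with $|\operatorname{artanh}w|\le n\beta+1$, and in that range it is the first-order condition for $x_n^\star$.

It follows that $w\ge\tanh U$, so the oracle is never worse than the posterior mean. If $|U|\le1$, then
$$U+\tfrac14\kappa\eta(1-\tanh2)\le\operatorname{artanh}w\le2 .$$
The derivative of $(1-\tanh t)^2$ is negative and bounded away from zero on $[-1,2]$. So in this case the oracle's squared error is smaller by at least $c_1\kappa\eta$, for a universal $c_1>0$.

We have $\mathbb EU^2\le\beta^2n(1+n\eta^2)\le8c_0^2$. The event that $o_1=\dots=o_n=0$ and $|U|\le1$ thus has probability at least $1-9c_0^2\ge1/2$. Hence
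$$r\le V_n-c_1\kappa\eta/2 .$$

**The Bayes risk.** A further sample with $o\ne0$ moves the posterior mean by at most $2$. A sample with $o=0$ moves it from $m$ to $(m+\eta s)/(1+m\eta s)$, a change of at most $2\eta$. Martingale increments are orthogonal, so
$$V_n-V_N\le8k\eta^2\le8c_0\kappa\eta .$$
Choose $c_0=\min\{1/5,c_1/32\}$. Then $V_N-r\ge c_0c_1\varepsilon/4$. Since $r\le V_N\le1$,
$$\sqrt{V_N}-\sqrt r\ge\frac{c_0c_1\varepsilon}8\ge\frac{c_0c_1}{16}\,\varepsilon\,(\sqrt r+1).$$
This proves the claim with $c=c_0c_1/16$. ∎

## 8 Discussion

Under mean-square Lipschitz gradients, order $\kappa^2$ extra samples are necessary and sufficient to match the perturbation benchmark within a constant factor while damping the initial error by a fixed small factor. This number depends on neither the sample size nor the dimension.

Three questions remain open. First, under the stronger assumption A3, our bounds place the number of extra samples only between order $\kappa$ and order $\kappa^2$. Second, we do not know whether Theorem 2 holds with $\alpha=0$ in polynomial time. Third, our lower bounds concern the best ratio to $r(n)$ that can be guaranteed on all instances. They do not identify the finite-sample local minimax risk of each individual instance.

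## Appendix A: Technical lemmas

### A.1 Proof of Lemma 2

The argument adapts the stability bounds for covariances between cross-validation folds [9, 11].

Fix $a\ne c$, and put $Y_a'=\mathbb E_cY_a$ and $Y_c'=\mathbb E_aY_c$. Neither depends on the samples in $F_a\cup F_c$. In particular, $\Xi_a(Y_a')$ does not depend on $z_{F_c}$. By (8), it is orthogonal to both $\Xi_c(Y_c)$ and $\Xi_c(Y_c')$. In the same way, $\Xi_c(Y_c')$ is orthogonal to $\Xi_a(Y_a)$. Hence
$$\mathbb E\langle\Xi_a(Y_a),\Xi_c(Y_c)\rangle=\mathbb E\big\langle\Xi_a(Y_a)-\Xi_a(Y_a'),\ \Xi_c(Y_c)-\Xi_c(Y_c')\big\rangle\le L^2\beta^2\sqrt{|F_a||F_c|}.$$
Since $\Xi_a(x^\star)=0$, inequality (8) also gives $\mathbb E\|\Xi_a(Y_a)\|^2\le L^2|F_a|D^2$. Sum over all pairs and use $(\sum_a\sqrt{|F_a|})^2\le qn$:
$$\mathbb E\Big\|\sum_a\Xi_a(Y_a)\Big\|^2\le L^2n(D^2+q\beta^2).$$
Taking square roots and dividing by $n$ proves the lemma. ∎

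### A.2 Proof of Lemma 3

Let $p=|C|$ and $\pi=b/p$, and let $\chi_i$ indicate that $i$ is absent from the random list. The covariance matrix of $(\chi_i)_{i\in C}$ has diagonal entries $\pi(1-\pi)$ and off-diagonal entries $-\pi(1-\pi)/(p-1)$. Its largest eigenvalue is $\pi(1-\pi)p/(p-1)\le\pi$.

Condition on the data $z$, and put $Y^{-i}=\mathbb E[y\mid z,\chi_i=1]$. Then
$$\mathbb E[(\chi_i-\pi)(y-Y)\mid z]=\pi(Y^{-i}-Y).$$
For any square-integrable scalar $W$, the eigenvalue bound and Cauchy–Schwarz give $\sum_i(\mathbb E[(\chi_i-\pi)W])^2\le\pi\,\mathbb EW^2$. Applying this conditionally to each coordinate of $y-Y$ yields
$$\sum_{i\in C}\|Y^{-i}-Y\|^2\le\frac pb\,\mathbb E\big[\|y-Y\|^2\mid z\big].$$
By exchangeability, the $p$ terms on the left have equal expectations. Hence $\|Y^{-i}-Y\|_{\rm rms}\le\|y-Y\|_{\rm rms}/\sqrt b$. Finally, $Y^{-i}$ does not depend on $z_i$, so $\|Y-\mathbb E_iY\|_{\rm rms}\le\|Y-Y^{-i}\|_{\rm rms}$. ∎
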